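\documentclass[aps,prx,onecolumn,notitlepage,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Lin}{\mathsf{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Sad}{S_{\mathrm{ad}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Echo States from a Single Noisy Qubit: An Exact Criterion for Driven XX Quantum Reservoirs}
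\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum reservoir computer must forget its initial state and its remote inputs. Song, Yang, Fan, and Tanaka recently proved these echo state and fading memory properties for driven spin reservoirs in which every qubit is dephased. In this work, we determine exactly where noise is needed. For an XX reservoir on any tree, with a nonzero drive on each site, we show that both properties hold if and only if at least one qubit is noisy and no two noiseless branches attached to the same site are copies of each other, up to a reversal of all their internal couplings. The criterion is valid for all parameter values and does not depend on whether the noise is pure dephasing or amplitude damping. In particular, one dephased qubit at any position suffices for a chain of even length. For odd length, the only exceptions are a central qubit with a mirrored or a staggered mirrored drive. For the uniform chain with scalar bipolar encoding, we settle every compact input set, including those that contain zero. We also give sufficient conditions on graphs with cycles, and show that one damped qubit makes the stationary state input dependent.
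\end{abstract}
\maketitle

\section{Introduction}

In reservoir computing, a time series drives a fixed dynamical system and only a readout is trained~\cite{jaeger}. Quantum reservoir computing (QRC) takes this system to be quantum, usually a network of qubits~\cite{fujii}. Training is meaningful when the input history determines the reservoir state and remote inputs have little influence on it. These requirements are called the echo state property (ESP) and the fading memory property (FMP). In finite dimensions, both follow from strict contractivity of the reservoir channels~\cite{martinez}.

When the input enters through the Hamiltonian, contractivity has to come from noise. Sannia et al.\ obtained it from local amplitude damping~\cite{sannia}. Song et al.\ introduced a reservoir made of a uniform XX chain with bipolar input weights, and proved that pure dephasing can play the same role~\cite[Proposition~III.11]{song}. Their theorem covers XYZ Hamiltonians and assumes that every site is both driven and dephased. Its proof uses all $N$ dephasing operators to isolate individual terms of the Hamiltonian, so it does not apply once a qubit is noiseless.

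Relaxation under sparse noise is known in several particular geometries. Uniqueness of the stationary state has been proved for XXZ chains with gain and loss at the boundary~\cite{prosen}, for the transverse-field Ising chain dephased at one end~\cite{yoshida}, and for an XXZ chain with loss at one end and a drive at the other~\cite{yao}. Graph infection, also called zero forcing, gives sufficient conditions when a subset of the qubits is fully accessible~\cite{infection,localcontrol}, and Beer and Burgarth give sufficient conditions for cooling a system through a subsystem~\cite{beer}. Choe and Kang ask which placements of noise guarantee convergence. They bound the mixing time for several placements of three-axis depolarization in a Heisenberg chain and point out the obstruction caused by reflection symmetry~\cite{choe}. Obstructions need not be geometric: Dutta and Cooper found a hidden symmetry of the undriven XX chain with noise at its center~\cite{dutta}. To our knowledge, the admissible placements have not been classified for the driven XX model, which is not a free-fermion system.

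Here we give this classification on every tree, for arbitrary nonzero couplings and drives. For the chain of Ref.~\cite{song}, it lowers the number of dephased qubits from $N$ to the minimum of one, and it replaces a sufficient condition by a necessary and sufficient one. No parameter is assumed to be generic. The proof has two main parts. First, we show that the Hamiltonian and a single dephasing operator generate every operator on the dephased qubit. Second, we show that access to one qubit propagates through a tree unless it meets one of two obstructions: a permutation symmetry or a decoupled state made of singlets.

Section~\ref{sec:model} specifies the model. Section~\ref{sec:esp} states the results, and Sec.~\ref{sec:conclusion} discusses their scope. All proofs are collected in Appendix~\ref{app:proofs}.

\section{QRC model}
\label{sec:model}

We use the reservoir of Ref.~\cite{song}, but allow a general coupling graph, inhomogeneous couplings, and site-dependent noise rates. The readout is any continuous function of the state and plays no role below.

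\subsection{Input layer}

Inputs $u$ belong to a nonempty compact set $\cU\subset\mathbb R^{N_{\mathrm u}}$. They are encoded as real driving amplitudes $s_1(u),\dots,s_N(u)$, which depend continuously on $u$. The main example is the \emph{scalar bipolar encoding}
\begin{equation}
 s_j(u)=\alpha w_ju,\qquad \alpha>0,\quad w_j\in\{-1,+1\},\quad u\in\mathbb R.
 \label{eq:bipolar}
\end{equation}
We omit $u$ from the notation when it is fixed.

\subsection{Quantum reservoir}

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,N\}$, with adjacency denoted by $j\sim k$. Let $\cX=(\mathbb C^2)^{\otimes N}$, and let $\Lin(\cX)$ be its operator algebra. The Pauli operators at site $j$ are $(X_j,Y_j,Z_j)=(\sigma_j^x,\sigma_j^y,\sigma_j^z)$, and $\sigma_j^\pm=(X_j\pm iY_j)/2$. Spin up means $Z_j=+1$. The Hamiltonian is
\begin{equation}
 H_u=\sum_{\{j,k\}\in E}J_{jk}(X_jX_k+Y_jY_k)+h\sum_{j}Z_j+\sum_{j}s_j(u)X_j,
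 \label{eq:H}
\end{equation}
where $h\in\mathbb R$ and the couplings $J_{jk}$ are real and nonzero. The jump operators $L_\mu$ are $(\gamma_j^{\mathrm{ad}})^{1/2}\sigma_j^-$ and $(\gamma_j^{\mathrm{pd}})^{1/2}Z_j$, with nonnegative rates. The sets of \emph{noisy} and \emph{damped} sites are
\[
 S=\{j:\gamma_j^{\mathrm{ad}}+\gamma_j^{\mathrm{pd}}>0\},\qquad
 \Sad=\{j:\gamma_j^{\mathrm{ad}}>0\}.
\]
For a fixed evolution time $\Delta t>0$, the state is updated by
\begin{equation}
 \rho[n]=e^{\Delta t\,\cL_{u[n]}}(\rho[n-1]),\qquad
 \cL_u(\rho)=-i[H_u,\rho]+\sum_\mu\Bigl(L_\mu\rho L_\mu^\ast-\tfrac12\{L_\mu^\ast L_\mu,\rho\}\Bigr).
 \label{eq:update}
\end{equation}

\section{Echo state and fading memory properties}
\label{sec:esp}

The reservoir has the ESP if every left-infinite input sequence admits exactly one sequence of states satisfying Eq.~\eqref{eq:update}. It has the FMP if, in addition, the final state is a continuous function of the input sequence in the product topology.

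Subsection~\ref{sub:qms} reduces these properties to statements about the individual generators. Subsection~\ref{sub:local} describes what one noisy qubit provides, and Subsec.~\ref{sub:trees} contains the main theorem. Subsections~\ref{sub:graphs} and~\ref{sub:input} treat other graphs and the dependence on the input.

\subsection{Reservoirs induced by quantum Markov semigroups}
\label{sub:qms}

\begin{definition}[Relaxation and primitivity]
A Lindbladian $\cL$ is \emph{relaxing} if there is a state $\rho_\infty$ such that $e^{t\cL}(\rho)\to\rho_\infty$ as $t\to\infty$ for all states $\rho$. It is \emph{primitive} if, moreover, $\rho_\infty$ is positive definite.
\end{definition}

We rely on two known results.

\begin{proposition}[Contractivity criterion {\cite[Proposition~1]{martinez}}]
\label{prop:contract}
Suppose that there is $c<1$ such that $\|e^{\Delta t\cL_u}(\rho-\rho')\|_1\le c\|\rho-\rho'\|_1$ for all $u\in\cU$ and all states $\rho,\rho'$. Then the reservoir has the ESP and the FMP.
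\end{proposition}

\begin{theorem}[Irreducibility criterion {\cite{zhang,fagnola}}]
\label{thm:irreducible}
Put $K=iH+\frac12\sum_\mu L_\mu^\ast L_\mu$. The Lindbladian is primitive if and only if $0$ and $\cX$ are the only subspaces invariant under $K$ and all $L_\mu$.
\end{theorem}

By Burnside's theorem, this is the algebraic criterion quoted in Ref.~\cite[Theorem~III.10]{song}. To include the zero input, we also need to allow stationary states that are not faithful.

\begin{proposition}[Relaxation suffices at every evolution time]
\label{prop:relax}
If $\cL_u$ is relaxing for every $u\in\cU$, then the reservoir has the ESP and the FMP for every $\Delta t>0$. If some $\cL_u$ has two stationary states, then the ESP fails.
\end{proposition}

\begin{proof}
Deferred to Appendix~\ref{app:relax}.
\end{proof}

\subsection{The algebra generated by one noisy qubit}
\label{sub:local}

Fix an input, and let $\cA$ be the unital $\ast$-algebra generated by $H$ and the jump operators. Theorem~\ref{thm:irreducible} does not permit the use of the adjoints $\sigma_j^+$. The first lemma shows that a drive makes them available.

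\begin{lemma}[A driven damped qubit]
\label{lem:damped}
Suppose that $s_j\ne0$ for all $j\in\Sad$. If $\cA=\Lin(\cX)$, then $\cL$ is primitive.
\end{lemma}

\begin{proof}
Deferred to Appendix~\ref{app:damped}.
\end{proof}

Dephasing is more delicate. Conjugation by $Z_j$ reverses both the drive at $j$ and every coupling to $j$, so it cannot separate these terms. They can nevertheless be separated without any other jump operator.

\begin{lemma}[A driven dephased qubit]
\label{lem:dephased}
Suppose that $j$ lies on no cycle of length three or four, and that the drive is nonzero at $j$ and at all its neighbors. Then $X_j$ belongs to the unital algebra generated by $H$ and $Z_j$.
\end{lemma}

\begin{proof}
Deferred to Appendix~\ref{app:dephased}.
\end{proof}

The assumption on the neighbors cannot be omitted. For two coupled qubits with $h=s_2=0$, the operator $Z_1$ anticommutes with $H$. Thus $H^2$ commutes with $H$ and $Z_1$, whereas it does not commute with $X_1$.

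\subsection{Exact criterion on trees and chains}
\label{sub:trees}

Let $G$ be a tree, and suppose that all drives are nonzero. Conjugation by $\prod_{j:s_j<0}Z_j$ leaves the noise unchanged, makes every drive positive, and turns the couplings into
\begin{equation}
 \widetilde J_{jk}=J_{jk}\sgn(s_js_k).
 \label{eq:gauge}
\end{equation}
A \emph{branch at $v$} is a connected component of the graph obtained by deleting the site $v$. Its \emph{root} is its unique site adjacent to $v$.

\begin{definition}[Twin branches]
\label{def:twin}
Two distinct branches at the same site $v$, with roots $a$ and $a'$, are \emph{twins} if the following conditions hold.
\begin{enumerate}
 \item[(i)] Neither branch meets $S$, and $\widetilde J_{va}=\widetilde J_{va'}$.
 \item[(ii)] There are a sign $\theta\in\{-1,+1\}$ and a graph isomorphism $\varphi$ from the first branch to the second, with $\varphi(a)=a'$, such that
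 \[
  |s_{\varphi(l)}|=|s_l|,\qquad \widetilde J_{\varphi(l)\varphi(m)}=\theta\widetilde J_{lm}
 \]
 for all sites $l$ and all edges $\{l,m\}$ of the first branch.
\end{enumerate}
\end{definition}

\begin{theorem}[Classification of noise placements]
\label{thm:main}
Let $G$ be a tree, and suppose that $s_j(u)\ne0$ for all $j\in V$ and $u\in\cU$. For any nonzero couplings, any $h$, any noise rates, and any $\Delta t>0$, the following are equivalent.
\begin{enumerate}
 \item[\textnormal{(i)}] The reservoir has the ESP.
 \item[\textnormal{(ii)}] The reservoir has the ESP and the FMP.
 \item[\textnormal{(iii)}] The generator $\cL_u$ is primitive for every $u\in\cU$.
 \item[\textnormal{(iv)}] The set $S$ is nonempty, and no $u\in\cU$ gives rise to twin branches.
\end{enumerate}
\end{theorem}

\begin{proof}
Deferred to Appendix~\ref{app:main}.
\end{proof}

Twins with $\theta=+1$ are exchanged by a permutation symmetry. Twins with $\theta=-1$ need not be related by any permutation symmetry, but they support a product of singlets that decouples from the rest of the reservoir. This is the mechanism of rainbow scars~\cite{rainbow}, and related paired states occur in Ref.~\cite{dutta}. The content of the theorem is that no further obstruction exists.

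For the reservoir of Ref.~\cite{song} with scalar inputs, we can also remove the assumption on the drive.

\begin{corollary}[The uniform chain]
\label{cor:chain}
Let $G$ be the path $1,2,\dots,N$, with a common coupling $J\neq0$ and the encoding~\eqref{eq:bipolar}. Then the ESP implies the FMP, and the two properties are characterized as follows.
\begin{enumerate}
 \item[\textnormal{(i)}] If $0\notin\cU$, they fail exactly when $S=\emptyset$, or when $N=2c-1\ge3$, $S=\{c\}$, and for some $\theta\in\{-1,+1\}$
 \begin{equation}
  w_{c+k}=\theta^{k-1}w_{c-k}\qquad(1\le k<c).
  \label{eq:mirror}
 \end{equation}
 \item[\textnormal{(ii)}] If $0\in\cU$, they hold exactly when $\Sad\ne\emptyset$ and $\gcd(S\cup\{N+1\})=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Deferred to Appendix~\ref{app:chain}.
\end{proof}

Thus, for nonzero inputs, any one dephased qubit suffices in the four- and six-qubit chains studied in Ref.~\cite{song}. Part~(ii) covers the input range $[0,1]$ used in the experiments of that paper, to which its theorem does not apply. The coprimality condition is the familiar one from single-excitation control of the XX chain~\cite{wang}. Part~(i) shows that a nonzero drive, however weak, removes this arithmetic obstruction except in the case~\eqref{eq:mirror}.

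\subsection{Graphs with cycles}
\label{sub:graphs}

A set of sites is a \emph{zero forcing set} if it grows to $V$ under the following rule: whenever a member has exactly one neighbor outside the set, that neighbor is added.

\begin{proposition}[Sparse noise on general graphs]
\label{prop:graphs}
Let $G$ be connected, and let all drives be nonzero. Each of the following conditions implies that $\cL$ is primitive.
\begin{enumerate}
 \item[\textnormal{(i)}] The set $S$ is a zero forcing set.
 \item[\textnormal{(ii)}] For some $j\in S$, the sums $\sum_{k\sim j}\pm J_{jk}s_k$ are distinct for distinct choices of signs. In addition, any two edges with a common endpoint have couplings of different magnitudes.
\end{enumerate}
\end{proposition}

\begin{proof}
Deferred to Appendix~\ref{app:graphs}.
\end{proof}

Part~(i) carries the infection argument of Refs.~\cite{infection,localcontrol} over from fully accessible qubits to dephased ones. For example, it suffices to dephase one side of a rectangular grid. Under the encoding~\eqref{eq:bipolar}, condition~(ii) is independent of $u\ne0$ and holds almost surely when the couplings have a joint density. For such couplings on any connected graph, one dephased qubit therefore gives the ESP and the FMP on every compact set of nonzero inputs.

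For completeness, we record that the assumption on the drive in Ref.~\cite[Proposition~III.11]{song} can also be weakened for the entire XYZ class. This is an elementary combination of the arguments of Refs.~\cite{song,yoshida}.

\begin{proposition}[Fully dephased XYZ reservoirs]
\label{prop:xyz}
Let $H=\sum_{\{j,k\}\in E}\sum_aJ^a_{jk}\sigma_j^a\sigma_k^a+\sum_{j,a}h_j^a\sigma_j^a$ with real coefficients, and let $\gamma_j^{\mathrm{pd}}>0$ for all $j$. Form the graph on $V$ whose edges satisfy $(J^x_{jk},J^y_{jk})\ne(0,0)$. If each of its components contains a site with $(h_j^x,h_j^y)\ne(0,0)$, then $\cL$ is primitive. When $\Sad=\emptyset$, this condition is also necessary.
\end{proposition}

\begin{proof}
Deferred to Appendix~\ref{app:xyz}.
\end{proof}

\subsection{Input dependence of the stationary state}
\label{sub:input}

Without damping, the maximally mixed state is stationary for every input, so the filter defined by the ESP is constant~\cite{martinez,song}. Song et al.\ obtain input dependence by damping every site~\cite[Lemma~III.12]{song}. A change to the last step of their argument shows that one site is enough.

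\begin{lemma}[One damped qubit separates inputs]
\label{lem:separate}
For the Hamiltonian~\eqref{eq:H}, suppose that $\Sad\ne\emptyset$ and that $s_j(u)\ne s_j(u')$ for all $j\in\Sad$. Then $\cL_u$ and $\cL_{u'}$ have no common stationary state.
\end{lemma}

\begin{proof}
Deferred to Appendix~\ref{app:separate}.
\end{proof}

For instance, take the uniform chain with the encoding~\eqref{eq:bipolar}, damp one site coprime to $N+1$, and leave all other sites noiseless. This reservoir has the ESP and the FMP on every compact input set, and distinct inputs have distinct stationary states.

\section{Conclusion}
\label{sec:conclusion}

We have determined which placements of dephasing and damping give the ESP and the FMP in a driven XX reservoir on a tree. The answer depends on the noise only through its support, and twin branches are the only obstruction when that support is nonempty. For the chain of Song et al., one dephased qubit can replace $N$, and one damped qubit already gives input dependence.

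These results are exact but qualitative. They give no bound on the washout time and make no claim about prediction accuracy. On graphs with cycles, our conditions for sparse noise are only sufficient. A classification for such graphs, for a nonuniform field $h$, or for drives that vanish on only some sites remains open.

\appendix

\section{Proofs}
\label{app:proofs}

Separating the terms of Eq.~\eqref{eq:H} that involve a site $j$ gives
\begin{equation}
 H=\sigma_j^+M+\sigma_j^-M^\ast+hZ_j+H',\qquad
 M=s_j+2\sum_{k\sim j}J_{jk}\sigma_k^-,
 \label{eq:block}
\end{equation}
where $M$ and $H'$ act on the other sites. The operator $M-s_j$ is nilpotent, so $M$ is invertible when $s_j\ne0$.

We use two elementary tools. First, a unital $\ast$-subalgebra of $\Lin(\cX)$ contains the inverses of its invertible elements, as well as the orthogonal projection onto every subspace invariant under its commutant. Second, suppose that a linear map $\delta$ preserves a space of operators and that an element of this space is a sum of eigenvectors of $\delta$. Applying an interpolating polynomial in $\delta$, we can rescale the summands by any function of their eigenvalues without leaving the space. We call this \emph{filtering}. Typically $\delta=\ad_\eta^2$, where $\ad_\eta=[\eta,\cdot\,]$ and $\eta=\sum_kc_kY_k$. This map multiplies both $X_k$ and $Z_k$ by $4c_k^2$.

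\subsection{Proof of Proposition~\ref{prop:relax}}
\label{app:relax}

\begin{proof}
We use analyticity in time, as is done for relative entropy in Ref.~\cite[Lemma~3.1]{laracuente}. Let $A$ be traceless and self-adjoint with $\|A\|_1=2$. Then $A=\rho-\rho'$ for two states with orthogonal supports. Put $\Phi_t=e^{t\cL_u}$, and suppose that $\|\Phi_{\Delta t}(A)\|_1=2$. By monotonicity of the trace norm, $\Phi_t(\rho)$ and $\Phi_t(\rho')$ have orthogonal supports for $0\le t\le\Delta t$. The analytic function $\Tr[\Phi_t(\rho)\Phi_t(\rho')]$ therefore vanishes identically. This is impossible, since it tends to $\Tr\rho_\infty^2>0$.

Hence the continuous function $(u,A)\mapsto\frac12\|e^{\Delta t\cL_u}(A)\|_1$ is less than one on its compact domain, and Proposition~\ref{prop:contract} applies. For the second assertion, two stationary states of $\cL_u$ give two solutions of Eq.~\eqref{eq:update} for the constant input $u$.
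\end{proof}

\subsection{Proof of Lemma~\ref{lem:damped}}
\label{app:damped}

\begin{proof}
Let $W$ be invariant under $K$ and all jump operators, and fix $j\in\Sad$. Write vectors as pairs $(v,v')\in\mathcal Y\oplus\mathcal Y$ according to whether spin $j$ is up or down. Then $\sigma_j^-(v,v')=(0,v)$ and
\[
 K=\begin{pmatrix}K'+c_1&iM\\ iM^\ast&K'+c_2\end{pmatrix}
\]
for an operator $K'$ on $\mathcal Y$ and scalars $c_1,c_2$. Let $W_0=\{v:(0,v)\in W\}$, and let $W_1$ be the set of first components of vectors in $W$. Invariance under $\sigma_j^-$ gives $W_1\subseteq W_0$, and invariance under $K$ gives $MW_0\subseteq W_1$. Since $M$ is invertible, $W_1=W_0=MW_0$.

Let $\pi:\mathcal Y\to\mathcal Y/W_0$ be the quotient map, and let $\overline M$ be the map induced by $M$ on the quotient. The rule $f(v)=\pi v'$ for $(v,v')\in W$ defines a linear map $f:W_0\to\mathcal Y/W_0$. For $v\in W_0$, the relation $K(0,v)\in W$ gives $if(Mv)=\pi K'v$. For $(v,v')\in W$, the first component of $K(v,v')$ lies in $W_0$, which gives $\pi K'v+i\overline Mf(v)=0$. Therefore
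\[
 fM+\overline Mf=0.
\]
The map $f\mapsto fM+\overline Mf$ is $2s_j$ plus a nilpotent map. Thus $f=0$, that is, $W=W_0\oplus W_0$.

It follows that $W$ is invariant under all operators on every damped qubit. It is then invariant under all $L_\mu^\ast$, hence under $H$, and hence under $\cA=\Lin(\cX)$. Theorem~\ref{thm:irreducible} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dephased}}
\label{app:dephased}

\begin{proof}
In this proof, $\cA$ is the unital $\ast$-algebra generated by the two self-adjoint operators $H$ and $Z_j$. Let $V_1$ and $V_2$ be the sets of sites at distance one and two from $j$. By assumption, no edge joins two sites of $V_1$, and each site of $V_2$ has exactly one neighbor in $V_1$.

\emph{Step 1: a triangular element of $\cA$.}
Put $P_\pm=(1\pm Z_j)/2$. The algebra contains $\sigma_j^+M=P_+HP_-$. It therefore contains $H'$ and $\sigma_j^+M'$, where $M'=[H',M]$. The inverse of $\sigma_j^+M+\sigma_j^-M^\ast$ is $\sigma_j^-M^{-1}+\sigma_j^+(M^\ast)^{-1}$, so $\sigma_j^-M^{-1}\in\cA$ as well. Consequently,
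\begin{equation}
 R=\{\sigma_j^+M',\sigma_j^-M^{-1}\}=P_+M'M^{-1}+P_-M^{-1}M'\in\cA.
 \label{eq:R}
\end{equation}
From $[\sigma^+,\sigma^-]=Z$ and $[Z,\sigma^-]=-2\sigma^-$, we obtain
\begin{equation}
 M'=\Lambda-4h\sum_{k\sim j}J_{jk}\sigma_k^-+\Xi,\qquad
 \Lambda=2\sum_{k\sim j}J_{jk}s_kZ_k,\qquad
 \Xi=4\sum_{k\sim j}\ \sum_{l\sim k,\,l\ne j}J_{jk}J_{kl}Z_k\sigma_l^-.
 \label{eq:Mprime}
\end{equation}
Thus $R$ never turns a down spin into an up spin, and it is triangular in the spin basis with diagonal $\Lambda/s_j$. This step is valid on any graph.

\emph{Step 2: the nilpotent part of $R$.}
Let $m_1$ and $m_2$ count the down spins in $V_1$ and $V_2$. Neither number is decreased by $R$. The part $R_0$ of $R$ that preserves $m_2$ is obtained by replacing $M'$ with $M'-\Xi$ in Eq.~\eqref{eq:R}.

We claim that $R_0$ is diagonalizable. Its two blocks are similar, so consider $M^{-1}(M'-\Xi)$, which is triangular with diagonal $\Lambda/s_j$. Its eigenspace for $\lambda$ is the kernel of
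\[
 M'-\Xi-\lambda M=-\lambda s_j+2\sum_{k\in V_1}J_{jk}\bigl[s_kZ_k-(2h+\lambda)\sigma_k^-\bigr].
\]
Since $s_k\ne0$, each bracket is similar to $s_kZ_k$ on its own qubit. The whole expression is therefore similar to $\Lambda-\lambda s_j$. Geometric and algebraic multiplicities agree, which proves the claim.

Choose a polynomial $q$ with $q(t)\equiv t-\lambda$ modulo $(t-\lambda)^{2^N}$ for every eigenvalue $\lambda$ of $\Lambda/s_j$, and set $Q=q(R)\in\cA$. The part of $Q$ that preserves $m_2$ is $q(R_0)=0$, so $Q$ strictly increases $m_2$. The part that preserves $m_1$ is
\begin{equation}
 q\bigl((\Lambda+\Xi)/s_j\bigr)=\Xi/s_j,
 \label{eq:Qdiag}
\end{equation}
because $\Xi$ is nilpotent and commutes with the diagonal operator $\Lambda$.

\emph{Step 3: the magnetization of $V_2$ belongs to $\cA$.}
Let $n=|V_2|$, and let $\cF_m$ be the span of the spin configurations with $m_2\ge m$. Then $Q\cF_m\subseteq\cF_{m+1}$. For each fixed configuration of $V_1$, we have $\Xi=\sum_{l\in V_2}c_l\sigma_l^-$ with all $c_l\ne0$. A diagonal change of basis turns this into the total lowering operator of $V_2$. By the representation theory of $\mathfrak{su}(2)$, for $0\le m<n/2$ the power $\Xi^{n-2m}$ maps the sector $m_2=m$ bijectively onto the sector $m_2=n-m$.

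By Eq.~\eqref{eq:Qdiag}, the map $\cF_m/\cF_{m+1}\to\cF_{n-m}/\cF_{n-m+1}$ induced by $Q^{n-2m}$ is block triangular in $m_1$, with bijective diagonal blocks. It is therefore bijective, and
\[
 \cF_{n-m}=Q^{n-2m}\cF_m+\cF_{n-m+1},\qquad
 \cF_{m+1}=\{v\in\cF_m:Q^{n-2m}v\in\cF_{n-m+1}\}.
\]
Starting from $\cF_0=\cX$ and $\cF_{n+1}=0$, these identities show inductively that any operator commuting with $Q$ preserves every $\cF_m$. This is the standard uniqueness argument for the weight filtration of a nilpotent operator~\cite[Sec.~1.6]{deligne}. The orthogonal projections onto the $\cF_m$ thus belong to $\cA$, and so does $\sum_{l\in V_2}Z_l$.

\emph{Step 4: isolating the drive.}
Average $H'$ over conjugation by $\exp(it\sum_{l\in V_2}Z_l)$. This removes all couplings between $V_1$ and $V_2$. We obtain $H_1+H''\in\cA$, where $H_1=\sum_{k\in V_1}(s_kX_k+hZ_k)$ and $H''$ acts trivially on $V_1\cup\{j\}$.

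Let $\cT$ be the space of operators $B$ on $V_1$ such that $\sigma_j^+B\in\cA$. It contains $M$ and is preserved by $\delta=\ad_{H_1}$. It also contains $B_1B_2^\ast B_3$ whenever it contains $B_1,B_2,B_3$. Direct calculation gives
\[
 \delta(\delta+2h)M=-4i\sum_{k\in V_1}J_{jk}s_k^2Y_k,\qquad
 \delta^2Y_k=4(s_k^2+h^2)Y_k.
\]
The eigenvalue $4(s_k^2+h^2)$ determines $s_k^2\ne0$. Filtering with $\delta^2$ therefore gives
\[
 \eta=\sum_{k\in V_1}J_{jk}Y_k\in\cT,\qquad
 M+i\eta=s_j+\sum_{k\in V_1}J_{jk}X_k\in\cT.
\]
For self-adjoint $B\in\cT$, the operator $\ad_\eta^2B=\eta^2B-2\eta B\eta+B\eta^2$ is again a self-adjoint element of $\cT$. The map $\ad_\eta^2$ annihilates the identity and multiplies $X_k$ by $4J_{jk}^2\ne0$. Filtering $M+i\eta$ with a real polynomial in this map gives $s_jI\in\cT$. Hence $\sigma_j^+\in\cA$, and so $X_j\in\cA$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
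\label{app:main}

\begin{proof}
Proposition~\ref{prop:relax} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is immediate. For the other two implications, fix an input and apply the conjugation leading to Eq.~\eqref{eq:gauge}. We may then assume that $s_j>0$ and $J_{jk}=\widetilde J_{jk}$.

\medskip\noindent
\emph{Necessity: \textnormal{(i)}$\Rightarrow$\textnormal{(iv)}.}
If a projection other than $0$ and $I$ commutes with $H$ and all jump operators, then its range and its kernel each support a stationary state~\cite{buca}, and the ESP fails. When $S=\emptyset$, take the projection onto an eigenvector of $H$. For twins with $\theta=+1$, take a spectral projection of the permutation that exchanges each $l$ with $\varphi(l)$.

For twins with $\theta=-1$, let $\Psi$ be the product of singlets on the pairs $\{l,\varphi(l)\}$, so that $\sigma^b_{\varphi(l)}\Psi=-\sigma_l^b\Psi$ for $b=x,y,z$. On $\Psi$, the field terms of the two branches cancel, and so do their couplings to $v$. Their internal couplings also cancel, because
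\[
 \sigma^b_{\varphi(l)}\sigma^b_{\varphi(m)}\Psi=\sigma^b_l\sigma^b_m\Psi
\]
and the coefficients are opposite. Hence $|\Psi\rangle\langle\Psi|\otimes I$ commutes with $H$. It commutes with the jump operators because both branches are noiseless.

\medskip\noindent
\emph{Sufficiency: \textnormal{(iv)}$\Rightarrow$\textnormal{(iii)}.}
By Lemma~\ref{lem:damped}, it is enough to construct twin branches under the assumptions $S\ne\emptyset$ and $\cA\ne\Lin(\cX)$.

Root the tree at a site $r\in S$. We have $X_r,Z_r\in\cA$, by definition if $r$ is damped and by Lemma~\ref{lem:dephased} otherwise. Let $V_n$ be the set of sites of depth $n$. For $l\ne r$, let $p(l)$ be its parent, and put $J_l=J_{p(l)l}$ and $\varepsilon_l=\sgn J_l$.

\emph{Step 1: the magnetization at each depth belongs to $\cA$.}
Define strings of Jordan--Wigner type by $g_r=1$ and $g_l=\varepsilon_lg_{p(l)}Z_{p(l)}$. Put $\widehat X_l=g_lX_l$ and $\widehat Y_l=g_lY_l$. Let $H_{\ge n}$ be the sum of those terms of $H$ that involve only sites of depth at least $n$. We show by induction that $\cA$ contains
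\[
 H_{\ge n},\qquad \sum_{k\in V_n}\widehat X_k,\qquad \sum_{k\in V_n}Z_k.
\]
The case $n=0$ is known. For the inductive step, write
\[
 H_{\ge n}=\sum_{k\in V_n}\bigl(\widehat X_k\,g_kF_k^x+\widehat Y_k\,g_kF_k^y+hZ_k\bigr)+H_{\ge n+1},
\]
where $F_k^x=s_k+\sum_{p(l)=k}J_lX_l$ and $F_k^y=\sum_{p(l)=k}J_lY_l$. The triples $(\widehat X_k,\widehat Y_k,Z_k)$, $k\in V_n$, are mutually commuting Pauli triples. By the induction hypothesis, unitaries in $\cA$ rotate all of them by any common element of $\mathrm{SO}(3)$. These rotations fix $g_kF_k^x$, $g_kF_k^y$, and $H_{\ge n+1}$. Averaging over them gives $H_{\ge n+1}\in\cA$. Since $\mathrm{SO}(3)$ spans all real $3\times3$ matrices, $\cA$ also contains
\begin{align*}
 \xi&=\sum_{k\in V_n}Z_kg_kF_k^x=\sum_{k\in V_n}s_kg_kZ_k+\sum_{l\in V_{n+1}}|J_l|\widehat X_l,\\
 \eta&=\sum_{k\in V_n}Z_kg_kF_k^y=\sum_{l\in V_{n+1}}|J_l|\widehat Y_l.
\end{align*}
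We have $\ad_\eta\xi=-2i\sum_lJ_l^2Z_l$ and $\ad_\eta^2\xi=4\sum_l|J_l|^3\widehat X_l$, with sums over $V_{n+1}$. Filtering with $\ad_\eta^2$ removes the coefficients and completes the induction.

\emph{Step 2: a partition of the sites.}
By Step~1, $\cA$ contains $\sum_kZ_k$. Taking commutators with $H$ gives $\sum_ks_kY_k$ and $\sum_ks_kX_k$. Since $s_k>0$, filtering gives $\sum_kX_k\in\cA$. Thus $\cA$ contains all global spin rotations, and the space
\[
 \mathcal D=\Bigl\{x\in\mathbb R^V:\sum_kx_kZ_k\in\cA\Bigr\}
\]
is unchanged if $Z$ is replaced by $X$ or $Y$. It contains the constants. It is closed under pointwise multiplication, because $[\sum_kx_kX_k,\sum_ky_kY_k]=2i\sum_kx_ky_kZ_k$. Hence $\mathcal D$ consists of the functions that are constant on each class of some partition of $V$. We call these classes \emph{cells}.

The depth and the drive are constant on each cell, and each noisy site forms a cell by itself. The algebra $\cA$ contains the collective rotations of each cell. Since $\cA\ne\Lin(\cX)$, some cell has more than one site.

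Let $B$ and $B'$ be cells such that some site of $B'$ has its parent in $B$. Put
\begin{equation}
 \Gamma^{ab}=\sum_{l\in B',\,p(l)\in B}J_l\,\sigma^a_{p(l)}\sigma^b_l.
 \label{eq:Gamma}
\end{equation}
No edge lies within a cell. The component of $H$ that transforms as a vector under rotations of $B$ and as a vector under rotations of $B'$ is therefore $\Gamma^{xx}+\Gamma^{yy}$. This nine-dimensional representation is irreducible, so every $\Gamma^{ab}$ belongs to $\cA$. Moreover,
\[
 [\Gamma^{zx},\Gamma^{zy}]=2i\sum_{l\in B',\,p(l)\in B}J_l^2Z_l.
\]
It follows that all sites of $B'$ have their parents in $B$, and that $|J_l|$ is constant on $B'$. We call $B'$ a \emph{child cell} of $B$. From now on we normalize Eq.~\eqref{eq:Gamma} by replacing $J_l$ with $\varepsilon_l$.

Take a cell $B'$ of minimal depth among those with more than one site. Its parent cell is a single site $v$, so $Z_v\Gamma^{zz}=\sum_{l\in B'}\varepsilon_lZ_l\in\cA$, and $\varepsilon$ is constant on $B'$. Thus there exist two siblings that lie in one cell and have the same sign $\varepsilon$. Among all such pairs in the tree, choose $a,a'$ of maximal depth, and let $B_0$ be their cell. We will show that the branches rooted at $a$ and $a'$ are twins.

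\emph{Step 3: an auxiliary Jordan algebra.}
The next construction is a case of Tits' correspondence between Lie and Jordan algebras~\cite{tits}. Let $P$ be a cell, and let $\Omega_k$, $k\in P$, be pairwise disjoint subsets of $V\setminus P$. Let $\cJ$ be the real vector space of families $O=(O_k)_{k\in P}$ such that $O_k$ is self-adjoint, $O_k$ acts on $\Omega_k$, and $\sum_kZ_kO_k\in\cA$. It contains the identity family. Rotations of $P$ allow us to replace $Z_k$ by $X_k$ or $Y_k$, and
\[
 \Bigl[\sum_kX_kO_k,\sum_kY_kO_k'\Bigr]=i\sum_kZ_k\{O_k,O_k'\},\qquad
 \Bigl[\sum_kZ_kO_k,\sum_kZ_kO'_k\Bigr]=\sum_k[O_k,O_k'].
\]
This gives the first two of the following properties; the third holds because $P$ is a cell.
\begin{enumerate}
 \item[(J1)] The space $\cJ$ contains the product of any two commuting members. Hence it contains $(f(O_k))_k$ for every $O\in\cJ$ and every real function $f$.
 \item[(J2)] If $O,O'\in\cJ$, then $\sum_k[O_k,O'_k]\in\cA$.
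 \item[(J3)] A family of scalars in $\cJ$ is independent of $k$.
\end{enumerate}

\emph{Step 4: counting children.}
Let $B'$ be a cell of greater depth than $B_0$, and let $P$ be its parent cell. For $k\in P$, let $\Omega_k$ be the set of children of $k$ in $B'$. By the choice of $a,a'$, we have $|\Omega_k|\le2$, and two sites in $\Omega_k$ have opposite signs. Equation~\eqref{eq:Gamma} shows that the families $A_k^b=\sum_{l\in\Omega_k}\varepsilon_l\sigma_l^b$ belong to $\cJ$. The operator
\begin{equation}
 \sum_{b=x,y,z}(A_k^b)^2
 \label{eq:casimir}
\end{equation}
has spectrum $\{0\}$, $\{3\}$, or $\{4,12\}$ according as $|\Omega_k|$ is $0$, $1$, or $2$. These sets are disjoint. By (J1) and (J3), $|\Omega_k|$ is independent of $k$. We call $B'$ \emph{simple} if this number is one and \emph{double} if it is two.

\emph{Step 5: comparing signs.}
Let $B$ be a cell at least as deep as $B_0$, and let $B^\circ$ be a simple child cell of $B$. Denote the child of $l\in B$ in $B^\circ$ by $l^\circ$. Let $P$ be either another simple child cell of $B$ or, if $B$ is deeper than $B_0$, the parent cell of $B$. Each $l\in B$ has exactly one neighbor in $P$. Let $\varepsilon_l'$ be the sign of the coupling to that neighbor. We claim that
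\begin{equation}
 \kappa_l=\varepsilon_l'\,\varepsilon_{l^\circ}\quad\text{is constant on }B.
 \label{eq:kappa}
\end{equation}

By Step~4, all $k\in P$ have the same number $\nu\in\{1,2\}$ of neighbors in $B$. If $\nu=2$, the two signs $\varepsilon'$ are opposite. In this step, sums over $l\sim k$ are restricted to $B$. Apply Step~3 with $\Omega_k$ consisting of the sites $l$ and $l^\circ$ for $l\in B$, $l\sim k$. The space $\cJ$ contains the families
\[
 A_k^b=\sum_{l\sim k}\varepsilon_l'\sigma_l^b,\qquad
 C_k^{bc}=\sum_{l\sim k}\kappa_l\sigma_l^b\sigma_{l^\circ}^c,\qquad
 \overline A_k^{\,c}=\sum_{l\sim k}\varepsilon_l'\sigma_{l^\circ}^c.
\]
Indeed, the first comes from Eq.~\eqref{eq:Gamma} for the cells $P$ and $B$. The second follows from the first, and the third from the second, by commutation with the operators $\sum_{l\in B}\varepsilon_{l^\circ}\sigma_l^{b'}\sigma_{l^\circ}^{c'}\in\cA$.

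The operators $C_k^{xc}$ and $\overline A_k^{\,c}$ commute, and
\begin{equation}
 C_k^{xc}\,\overline A_k^{\,c}=\frac1\nu\,E_k\bigl(\overline A_k^{\,c}\bigr)^2,\qquad
 E_k=\sum_{l\sim k}\kappa_l\varepsilon_l'X_l.
 \label{eq:product}
\end{equation}
This is immediate for $\nu=1$. For $\nu=2$, label the two neighbors by their signs $\pm$, and write $\tau_\pm$ for the corresponding operators $\sigma^c_{l^\circ}$. Both sides then equal $(\kappa_+X_+-\kappa_-X_-)(1-\tau_+\tau_-)$.

Sum Eq.~\eqref{eq:product} over $c$. The family $\sum_c(\overline A_k^{\,c})^2$ belongs to $\cJ$ and commutes with $E_k$. It is invertible, by the spectra listed after Eq.~\eqref{eq:casimir}. Property (J1) therefore gives $(E_k)_k\in\cJ$. By (J2),
\[
 \sum_{k\in P}[E_k,A_k^y]=2i\sum_{l\in B}\kappa_lZ_l\in\cA,
\]
which proves Eq.~\eqref{eq:kappa}.

\emph{Step 6: constructing the twins.}
If $B_0$ has a simple child cell $B^\circ$, put $\theta=\varepsilon_{a^\circ}\varepsilon_{(a')^\circ}$. By Eq.~\eqref{eq:kappa}, this does not depend on the choice of the simple child cell. If there is no such cell, put $\theta=1$.

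Set $\varphi(a)=a'$ and proceed downward. Suppose that $l$ and $\varphi(l)$ lie in the same cell $B$. In each simple child cell of $B$, map the child of $l$ to the child of $\varphi(l)$. In each double child cell, map the child of $l$ with sign $\varepsilon$ to the child of $\varphi(l)$ with sign $\theta\varepsilon$. By Step~4, this defines an isomorphism of the two branches that preserves cells.

We check by induction on the depth that $\varepsilon_{\varphi(m)}=\theta\varepsilon_m$ for all $m\ne a$ in the first branch. If $m$ lies in a double cell, this holds by construction. If $m$ is a child of $a$ in a simple cell, it is the definition of $\theta$. Otherwise $m=l^\circ$ with $l\ne a$. Equation~\eqref{eq:kappa}, applied with the parent cell, gives $\varepsilon_{\varphi(l)}\varepsilon_{\varphi(m)}=\varepsilon_l\varepsilon_m$, and the induction hypothesis for $l$ gives the claim.

Since $\varphi$ preserves cells, it preserves the drives and the magnitudes of the couplings. Also $J_a=J_{a'}$ by the choice of $a,a'$. Every site of the two branches shares its cell with another site, so none is noisy. The branches are therefore twins.
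\end{proof}

\subsection{Proof of Corollary~\ref{cor:chain}}
\label{app:chain}

\begin{proof}
In a path, two branches at $c$ cover all sites other than $c$. If $S\ne\emptyset$, twins therefore require $S=\{c\}$ and $N=2c-1\ge3$. For $u\ne0$, we have $\widetilde J_{k,k+1}=Jw_kw_{k+1}$. Definition~\ref{def:twin} then reduces to
\[
 w_{c+1}=w_{c-1},\qquad w_{c+k}w_{c+k+1}=\theta\,w_{c-k}w_{c-k-1}\quad(1\le k\le c-2),
\]
which is Eq.~\eqref{eq:mirror}. Theorem~\ref{thm:main} now gives (i).

The condition in (ii) excludes these exceptions, because $\gcd(c,2c)=c>1$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:relax}, it remains to show that $\cL_0$ is relaxing under this condition and has two stationary states otherwise.

The all-down state is always stationary for $\cL_0$. If $\Sad=\emptyset$, so is the all-up state. The adjacency matrix of the path has simple spectrum, with eigenvectors $\psi_m(k)=\sin[\pi mk/(N+1)]$ for $1\le m\le N$. Some $\psi_m$ vanishes on all of $S$ if and only if $\gcd(S\cup\{N+1\})>1$. In that case, the state with one up spin and amplitudes $\psi_m$ is stationary.

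Conversely, assume the condition in (ii), and put $n_k=\sigma_k^+\sigma_k^-$. Along every trajectory,
\begin{equation}
 \frac{\mathrm d}{\mathrm dt}\sum_k\langle n_k\rangle=-\sum_j\gamma_j^{\mathrm{ad}}\langle n_j\rangle.
 \label{eq:balance}
\end{equation}
The support $W$ of a stationary state is therefore annihilated by $\sigma_j^-$ for $j\in\Sad$. The support of a stationary state is invariant under $K$ and all jump operators~\cite[proof of Lemma~2]{yoshida}. Hence $W$ is invariant under $H$ and under $n_k$ for $k\in S$.

Let $c_k$ be the Jordan--Wigner annihilation operators, let $e_k$ be the standard basis of $\mathbb C^N$, and put
\[
 \mathcal N=\Bigl\{x\in\mathbb C^N:\Bigl(\sum_kx_kc_k\Bigr)W=0\Bigr\}.
\]
Commutation with $H$ shows that $\mathcal N$ is invariant under the adjacency matrix. Commutation with $n_k$ shows that $x_ke_k\in\mathcal N$ whenever $x\in\mathcal N$ and $k\in S$. Now $e_j\in\mathcal N$ for a damped site $j$, and $\psi_1$ has no zeros. Thus $\psi_1\in\mathcal N$, and then $e_k\in\mathcal N$ for all $k\in S$. Since no $\psi_m$ vanishes on all of $S$, we obtain $\mathcal N=\mathbb C^N$.

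The all-down state is thus the only stationary state, and the time averages of every trajectory converge to it. The quantity $\sum_k\langle n_k\rangle$ is nonincreasing by Eq.~\eqref{eq:balance}, so it tends to zero. Hence $\cL_0$ is relaxing.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:graphs}}
\label{app:graphs}

\begin{proof}
By Lemma~\ref{lem:damped}, it suffices to prove $\cA=\Lin(\cX)$. Note that if $X_j,Z_j\in\cA$, then $\cA$ contains the operator $M=\{\sigma_j^-,\sigma_j^+M\}$ of Eq.~\eqref{eq:block}, and hence
\begin{equation}
 \sum_{k\sim j}J_{jk}X_k\in\cA,\qquad \sum_{k\sim j}J_{jk}Y_k\in\cA.
 \label{eq:neighbors}
\end{equation}

For (i), let $U=\{k:Z_k\in\cA\}\supseteq S$. Suppose that $j\in U$ has exactly one neighbor $k$ outside $U$. Average $H$ over conjugation by each $Z_l$ with $l\in U\setminus\{j\}$, and subtract the corresponding terms $hZ_l$. The result belongs to $\cA$ and is the Hamiltonian of the subgraph induced on $(V\setminus U)\cup\{j\}$. In this subgraph $j$ is a leaf. Lemma~\ref{lem:dephased} and Eq.~\eqref{eq:neighbors}, applied to the subgraph, give $X_k,Y_k\in\cA$. This contradicts $k\notin U$. Thus $U$ is closed under the forcing rule, so $U=V$. The same averaging now isolates $s_jX_j$ for every $j$.

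For (ii), use the operator $R\in\cA$ of Eq.~\eqref{eq:R}, and fix $k\sim j$. The subspace on which $Z_k=-1$ is invariant under $R$. The eigenvalues of $R$ on this subspace and on the quotient are the values of $\Lambda/s_j$ with $Z_k=-1$ and $Z_k=+1$, respectively. These two sets are disjoint by assumption. The subspace is therefore a sum of generalized eigenspaces of $R$, so it is preserved by the commutant of $\cA$. Hence $Z_k\in\cA$.

Averaging $\sigma_j^+M$ over conjugation by all these $Z_k$ gives $s_j\sigma_j^+\in\cA$. Filtering the first sum in Eq.~\eqref{eq:neighbors} with the second separates the individual $X_k$, because the magnitudes $|J_{jk}|$ are distinct. Commutation with the second sum then gives each $Z_k$. This last argument applies at every site where $X$ and $Z$ are available, so connectedness completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:xyz}}
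\label{app:xyz}

\begin{proof}
The algebra generated by $K$ and the jump operators contains every $Z_j$. It therefore contains $\sum_\mu L_\mu^\ast L_\mu$ and $H$. Decomposing $H$ by its parities under conjugation by the $Z_j$ isolates each $h_j^xX_j+h_j^yY_j$ and each $J_{jk}^xX_jX_k+J_{jk}^yY_jY_k$. A nonzero term of the first kind, together with $Z_j$, generates all operators at $j$. The anticommutators of $X_j$ and $Y_j$ with a term of the second kind are $2J_{jk}^xX_k$ and $2J_{jk}^yY_k$. The full one-qubit algebra thus spreads through each component, and Theorem~\ref{thm:irreducible} applies.

If $\Sad=\emptyset$ and a component has no driven site, then the product of the $Z_k$ over that component commutes with $H$ and all jump operators. In this case $\cL$ is not primitive.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:separate}}
\label{app:separate}

\begin{proof}
Suppose that $\rho$ is a common stationary state. We begin as in Ref.~\cite{song}. Subtracting the two stationary equations gives $[H_u-H_{u'},\rho]=0$. For $j\in\Sad$, it follows that
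\[
 0=\Tr\bigl(\rho^2[H_u-H_{u'},Y_j]\bigr)=2i\bigl(s_j(u)-s_j(u')\bigr)\Tr(\rho^2Z_j).
\]
The last sum in the identity
\[
 0=\Tr\bigl(\rho\,\cL_u(\rho)\bigr)=-\frac12\sum_\mu\|[L_\mu,\rho]\|_2^2-\frac12\sum_j\gamma_j^{\mathrm{ad}}\Tr(\rho^2Z_j)
\]
therefore vanishes, where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Hence $\rho$ commutes with all jump operators and, being self-adjoint, with all operators on any damped qubit $j$. In particular, $\Tr(\rho Z_j)=0$ and $\Tr(\rho[H_u,Z_j])=0$. We conclude that
\[
 \Tr\bigl(Z_j\cL_u(\rho)\bigr)=i\Tr(\rho[H_u,Z_j])-\gamma_j^{\mathrm{ad}}\Tr\bigl(\rho(1+Z_j)\bigr)=-\gamma_j^{\mathrm{ad}}\ne0,
\]
which contradicts stationarity.
\end{proof}

\end{document}
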